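# Absolute Stability Is the Computational Threshold for Learning Digraphs from Sparse Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate a computational phase transition in cyclic causal discovery. Consider a linear structural causal model on $d$ nodes with sparse shocks, whose adjacency matrix $B$ is stable and has contractive cycles. We show that $\Theta(d)$ samples determine $B$ exactly, and that the cost of finding it changes sharply when the spectral radius $\rho(|B|)$ crosses one. If $\rho(|B|)\le r<1$, a polynomial-time algorithm recovers $B$ exactly from $O(d)$ samples, and it also works on a single time series. It needs no bound on degrees, edge weights, shock scales or condition numbers. For every $r>1$, the class $\rho(|B|)\le r$ can hide an arbitrary rotation of nearly full dimension. As a result, the precision needed by a polynomial number of statistical queries jumps from $O(d^2\log^2 d)$ below the threshold to at least $d^{3-o(1)}$ above it. The lower bound persists when $\rho(B)$ and all cycle gains tend to zero.

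## 1 INTRODUCTION

A linear structural causal model writes each variable as a weighted sum of its direct causes plus an independent shock. When the shocks are non-Gaussian, independent component analysis (ICA) determines the structural equations, even if the causal digraph has cycles [Shimizu et al., 2006, Lacerda et al., 2008].

In high dimensions, however, ICA is costly. A number of samples linear in the dimension $d$ suffices statistically, but efficient general-purpose estimators use order $d^2$, and there is evidence that they must [Auddy and Yuan, 2023]. Unrestricted cyclic models include every ICA model. This raises a basic question: how much feedback can a causal system have before its structure stops helping the learner?

Our starting point is StableSpIn [Misiakos and Püschel, 2026], which learns digraphs from sparse shocks under *absolute stability*, $\rho(|B|)<1$. That work introduces the condition as a convenient way to enforce two other properties: stability, which gives the model an equilibrium meaning, and contractive cycles, which make it identifiable. Its guarantees are asymptotic and concern the global optimum of a nonconvex program. Yet its experiments recover digraphs on thousands of nodes from sample sizes comparable to $d$.

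We show that absolute stability has a computational role that its two consequences cannot play, and that the constant one in its definition is exact. The paper makes three contributions.

- Below the threshold, we give a polynomial-time algorithm that recovers every digraph exactly from an optimal $O(d)$ samples. The digraph may be dense, strongly connected and arbitrarily ill-conditioned. The guarantee extends to time series.
- Above the threshold, we embed an arbitrary rotation in a stable digraph with contractive cycles and $\rho(|B|)\le 1+o(1)$. This gives an unconditional separation of the two regimes in the statistical query model.
- We show that absolute stability with a margin, previously treated as untestable, can be tested efficiently up to distributional equivalence.

## 2 BACKGROUND: MODELS AND QUERIES

A digraph on $[d]=\{1,\dots,d\}$ is given by a matrix $B$ with zero diagonal, where $B_{ij}$ is the weight of $i\to j$. Observations and shocks are row vectors, and coefficient vectors are columns. We write $|B|$ for the entrywise absolute value, $\rho$ for the spectral radius, and $\|\cdot\|$ for the Euclidean or operator norm.

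### 2.1 LINEAR STRUCTURAL CAUSAL MODELS

**SEM and SVAR.** A structural vector autoregression (SVAR) with $k$ lags is

$$x_t=x_tB+x_{t-1}B_1+\dots+x_{t-k}B_k+s_t. \tag{1}$$

We assume that $A=(I-B)^{-1}$ exists and that the companion matrix of the reduced form has spectral radius below one. We observe the stationary solution through the matrices $X$ and $X_{\rm lag}$, whose $T$ rows are $x_t$ and $(x_{t-1},\dots,x_{t-k})$. For $k=0$, these are independent samples from the structural equation model (SEM) $x=xB+s$.

We measure temporal dependence by a number $\mu$ such that

$$\operatorname{Var}\Big(\sum_t c_ty_t\Big)\le \mu\operatorname{Var}(y_0)\sum_t c_t^2 \tag{2}$$

for every fixed linear function $y_t$ of $(x_t,\dots,x_{t-k})$ and every finite real sequence $c_t$. Every such SVAR has a finite $\mu$, and an SEM has $\mu=1$.

**Sparse input.** Throughout, the shocks satisfy the following condition.

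**Assumption 2.1.** The $s_{t,i}$ are independent and centered. Their law depends only on $i$, has variance $\sigma_i^2>0$, and satisfies $\Pr(s_{t,i}\ne0)\le1/4$. The normalized shocks $\xi_{t,i}=s_{t,i}/\sigma_i$ have sub-Gaussian norm at most $\psi$.

The laws and scales are unknown. The assumption covers the shocks in the main synthetic experiments of Misiakos and Püschel [2026]. It also covers *Bernoulli–Gaussian* shocks, which are standard normal with a fixed probability $p\le1/4$ and zero otherwise.

### 2.2 STABILITY

The digraph is *stable* if $\rho(B)<1$. The *gain* of a directed cycle is the absolute product of its weights, and the cycles are *contractive* if all gains are below one. Absolute stability implies both properties [Misiakos and Püschel, 2026, Lemma 3.2]. Acyclic digraphs are exactly those with $\rho(|B|)=0$.

### 2.3 STATISTICAL QUERIES

A statistical query algorithm [Kearns, 1998] adaptively chooses measurable functions $f:\mathbb R^d\to[-1,1]$. For each, it receives an arbitrary number within a tolerance $\tau$ of $\mathbb Ef(x)$. We call $\tau^{-2}$ the *precision*, since it is the order of the sample size needed to answer one query by averaging. Queries need not be continuous, so they can detect the exact zeros of sparse shocks.

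## 3 METHODOLOGY

We first state the threshold theorem, then present the algorithm, and finally construct the hard digraphs.

**The threshold.** Fix $p\in(0,1/4]$. Let $\mathcal C_d(r)$ be the class of SEMs with arbitrarily scaled Bernoulli–Gaussian shocks whose digraph is stable, has contractive cycles, and satisfies $\rho(|B|)\le r$. To keep bit lengths polynomial, we require the eigenvalues of $\operatorname{Cov}(x)$ to lie in $[2^{-d^3},2^{d^3}]$.

**Theorem 3.1.** *Fix $r\ge0$ and $\gamma\in(0,1)$. The following hold over $\mathcal C_d(r)$ as $d\to\infty$.*

*(a) If computation is unrestricted, $\Theta(d)$ samples are necessary and sufficient to recover $B$ exactly with high probability.*

*(b) If $r<1$, then $O(d)$ samples suffice in polynomial time. Moreover, polynomially many queries of precision $O(d^2\log^2d)$ give $B$ within $2^{-d^4}$ with high probability.*

*(c) If $r>1$, no algorithm making polynomially many queries of precision $d^{3-\gamma}$ can find, with probability bounded away from zero on every instance, a vector $w$ such that $xw$ has correlation at least $\gamma$ with the shock of node 1.*

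The estimate in (b) solves the task in (c). So the two regimes are separated within one model of computation. Part (a) is proved in Appendix A.4, and parts (b) and (c) follow from Theorems 3.3 and 3.6.

**Approximate roots.** Every nonempty set of nodes of an acyclic digraph contains a node that no other shock of the set reaches. Absolute stability preserves a quantitative form of this fact, whatever the scales of the shocks.

**Lemma 3.2.** *Let $\rho(|B|)\le r<1$. Then $A_{jj}>1/2$ for all $j$, and every nonempty $U\subseteq[d]$ contains a node $j$ with*

$$\sum_{i\in U}\sigma_i|A_{ij}|\le\frac{2}{1-r}\,\sigma_jA_{jj}.$$

Thus, once the shocks outside $U$ are regressed out, some observed variable has constant correlation with its own shock. A random direction would have correlation of order $d^{-1/2}$. Sparsity lets us turn this correlation into an *exact* equation, so no error passes to the next round.

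**The algorithm.** The algorithm is given $r,\psi,\mu$. Positive constants $c,C$ depend only on $\psi,\mu$ and may change between occurrences. Let $\bar\kappa=\bar\kappa(\psi)$ bound the excess kurtoses of the shocks. Take a small constant $\delta$, and put

$$\alpha=\frac{1-r}{4},\qquad \lambda_0=\frac{\alpha^2}{32\bar\kappa},\qquad \varepsilon=c\alpha^{10},\qquad b=C/\varepsilon .$$

1. *Whiten.* Let $\mathcal P$ project onto the orthogonal complement of the columns of $X_{\rm lag}$. Put $R=(X^\top\mathcal PX/T)^{-1/2}$, and let $z_t$ be the rows of $Z=\mathcal PXR$. For unit $v$, define
$$\widehat K(v)=\frac1T\sum_t\min\{(z_tv)^2,b\}\,z_t^\top z_t-I-2vv^\top .$$

2. *Extract equations.* Start with an empty list $\mathcal F$ and run $d$ rounds. In each round, do the following for every node $j$, skipping zero projections.
   - Let $v$ be the normalized projection of $R^{-1}e_j$ onto $(\operatorname{span}\mathcal F)^\perp$.
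   - Let $\Pi$ be the spectral projector of $\widehat K(v)$ for eigenvalues at least $\lambda_0$. For $3d$ fresh standard Gaussian vectors $g$, compute an orthonormal eigenbasis of $\widehat K(\Pi g/\|\Pi g\|)$.
   - Accept an eigenvector $u$ if
   $$\lambda:=u^\top\widehat K(u)u\ge\tfrac12\quad\text{and}\quad\|\widehat K(u)-\lambda uu^\top\|\le\delta^2/16. \tag{3}$$
   - Round each accepted $u$ by solving the linear program
   $$\min_{f,w}\ \|XRf-X_{\rm lag}w\|_1\quad\text{subject to}\quad u^\top f=1. \tag{4}$$

   At the end of the round, add the solutions $f$ to $\mathcal F$, keeping one per line through the origin.

3. *Assign equations to nodes.* Report failure unless $|\mathcal F|=d$. Order the columns $Rf$ to maximize the absolute product of the diagonal. Scale each pair $(Rf,w)$ so that its diagonal entry is one. The columns $Rf$ then estimate $I-B$, and the columns $w$ estimate the stacked lag matrices.

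The algorithm uses polynomially many arithmetic operations, symmetric eigendecompositions and linear programs. This is what we mean by polynomial time for real-valued data.

**Theorem 3.3.** *Let $\rho(|B|)\le r<1$.*

*(a) If $T\ge C(1-r)^{-60}d(k+1)$, the algorithm returns $B,B_1,\dots,B_k$ exactly with probability at least $1-2^{-d}$.*

*(b) Suppose $k=0$ and $\Lambda^{-1}I\preceq\operatorname{Cov}(x)\preceq\Lambda I$ for a known $\Lambda$. Then queries of precision $C(1-r)^{-60}d^2\log^2d$ give $B$ within $2^{-\ell}$ with the same probability. Their number is polynomial in $d$, $\ell$, $\log\Lambda$ and $1/(1-r)$.*

*Proof sketch.* In the basis of the shocks, $\widehat K(v)$ is nearly diagonal, with entries of order $v_i^2$. Lemma 3.2 supplies a $v$ for which an undiscovered shock has a large entry. That shock then lies nearly in the range of $\Pi$, whose dimension is bounded independently of $d$. A random vector in this range separates its eigenvalue from all others. Test (3) accepts only vectors near a shock, and (4) rounds them exactly. Appendices A.2–A.5 give the full argument. ∎

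**Testing the assumption.** Call $B'$ *equivalent* to $B$ if $I-B'$ has unit diagonal and arises from $I-B$ by permuting and rescaling columns. These are the digraphs that observational data cannot distinguish from $B$ [Lacerda et al., 2008, Drton et al., 2025].

**Corollary 3.4.** *Assume nothing about $\rho(|B|)$, and let $r<1$. With the sample size of Theorem 3.3(a), one can decide in polynomial time, with error probability at most $2^{-d}$, whether some equivalent $B'$ has $\rho(|B'|)\le r$.*

**Hiding a rotation.** We now cross the threshold. Arrange the nodes in layers $y_0,\dots,y_H\in\mathbb R^m$, with equations

$$y_0=-\sum_{h=1}^Hy_hM_h+s,\qquad y_h=y_{h-1}+\eta\, n_h\quad(1\le h\le H). \tag{5}$$

Here $s,n_1,\dots,n_H$ have independent Bernoulli–Gaussian entries, and $\eta=2^{-3m^3}$. The layers form a delay line that feeds back into $y_0$.

**Lemma 3.5.** *Let $m$ be even and sufficiently large, let $L$ be an integer with $\log^2m\le L\le\sqrt m$, and put $H=12L$. For every $Q\in SO(m)$ there are matrices with $I+\sum_{h=1}^HM_h=Q$ for which the digraph of (5) satisfies*

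$$\rho(B)\le\frac1m,\qquad \text{all cycle gains}\le\frac{63}{L},\qquad \rho(|B|)\le1+\frac{\log m}{L}.$$

*As $Q$ varies, $(M_1,\dots,M_{H-1})$ takes at most $2^{2m^3}$ values.*

The construction factors $Q$ into six shears, which makes the signed feedback cancel. The delays bring the unsigned growth per step down to $1+o(1)$.

**Theorem 3.6.** *Fix $\gamma\in(0,1)$, and let $Q$ in Lemma 3.5 be uniformly random. There is a valid oracle of precision $m^{3-\gamma}$ for (5) with the following property. For any randomized algorithm that makes $m^{O(1)}$ queries and outputs $w$, the probability that $xw$ has absolute correlation at least $\gamma$ with some coordinate of $s$ is $o(1)$. This remains true if isolated nodes are added.*

*Proof sketch.* Up to a fixed linear map, an observation consists of $n=(n_1,\dots,n_H)$ and $(s+u)Q^\top$, where $u$ is tiny and depends on $n$ and $Q$. Since sparse shocks have atoms, a tiny shift can change their law completely. We show that a fixed query nevertheless misses the shift for all but a negligible fraction of rotations. Without the shift, the query's value concentrates over $Q$. Appendix A.7 gives the full argument. ∎

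For Theorem 3.1(c), take $L=\lceil\log^2m\rceil$ and the largest even $m$ with $(H+1)m\le d$. Then $m=\Theta(d/\log^2d)$. Put node 1 in layer $0$ and pad with isolated nodes. Appendix A.6 checks the covariance bounds.

**Remark 3.7.** The transition window is polynomially narrow. At $r=1-d^{-0.01}$, Theorem 3.3 gives precision $O(d^{2.6}\log^2 d)$. At $r=1+d^{-0.01}$, Theorem 3.6 with $L=\lceil d^{0.01}\log d\rceil$ rules out precision $d^{2.9}$.

## 4 RELATED WORK

**Cyclic causal discovery.** Lacerda et al. [2008] apply ICA and enumerate equivalent digraphs. Drton et al. [2025] give a consistent, efficient method for disjoint cycles. Recent finite-sample results target the graph of strongly connected components. Madaleno et al. [2026] recover it through ICA, with a polynomial sample bound that depends on the smallest edge weight. Oh et al. [2026] obtain matching structural sample bounds under covariance and separation conditions, with a search that is exponential in the component size. For dense strongly connected digraphs, we know of no earlier polynomial-time guarantee with linearly many samples, and of no computational threshold in the strength of feedback.

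**Sparse inputs.** Misiakos et al. [2023] introduced the sparse-input model for acyclic graphs, and Misiakos and Püschel [2025, 2026] extended it to time series and cycles. Poe et al. [2026] prove that the global optimum of a nonconvex program identifies a linear system with sparse inputs, and evaluate a solver empirically.

Our algorithm combines several known devices:

- Repeated removal of roots comes from DirectLiNGAM [Shimizu et al., 2011].
- Cumulant matrices come from Cardoso and Souloumiac [1993], and Goyal et al. [2014] use randomization to create eigenvalue gaps.
- Rounding by linear programming comes from dictionary learning [Spielman et al., 2012, Sun et al., 2017].
- Selecting the contractive digraph by an assignment problem appears in Rothenhäusler et al. [2015].

The new ingredient is that absolute stability supplies a starting direction in every round.

**Computational limits.** Auddy and Yuan [2023] study the gap between linear and quadratic sample sizes in ICA. Bi et al. [2026] obtain linear rates by using several environments, whereas we use one. For undirected Gaussian models, Kelner et al. [2020] show that a related condition, walk-summability, permits learning without condition number bounds. Our auxiliary concentration estimate, Lemma A.5, follows the method of Diakonikolas et al. [2023], and we do not count it as a contribution. The new part of the lower bound is the embedding at $\rho(|B|)\le1+o(1)$. It uses the three-shear factorization of a planar rotation [Paeth, 1986].

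## 5 LIMITATIONS

The lower bound concerns statistical queries, and does not cover all polynomial-time algorithms. Query precision can also overstate sample size: our own algorithm uses $O(d)$ samples but precision about $d^2$. We expect efficient algorithms to need about $d^2$ samples above the threshold, but we do not prove this. The hard instances are dense and very ill-conditioned. Theorem 3.3 allows both features, but well-conditioned digraphs may stay easy beyond the threshold.

Exact recovery relies on exact zeros in the shocks and on the absence of latent confounders. The exponent 60 is not optimized, and the case $r=1$ remains open. Finally, our guarantee is for a new algorithm and does not establish convergence of the StableSpIn optimizer.

## 6 CONCLUSION

With sparse inputs, contractive cycles make a digraph recoverable from linearly many samples, and absolute stability with any fixed margin makes that recovery efficient. Once $\rho(|B|)$ may exceed one, even a stable digraph with vanishing cycle gains can conceal an arbitrary rotation. In the statistical query model, $\rho(|B|)=1$ is therefore the exact location of a computational transition.

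## A THEORETICAL ANALYSIS

### A.1 APPROXIMATE ROOTS

*Proof of Lemma 3.2.* Put $\bar A=\sum_{n\ge0}|B|^n$. Then $|A|\le\bar A$ entrywise, and $\rho(\bar A)\le1/(1-r)$.

Let $g$ be the total weight of the nonempty walks that start at $j$ and first return to $j$ at their last step. Let $\bar g$ be the same sum for $|B|$. Splitting closed walks at their visits to $j$ gives $\bar A_{jj}=\sum_n\bar g^{\,n}<\infty$. Hence $|g|\le\bar g<1$, and $A_{jj}=1/(1-g)>1/2$.

For a nonnegative matrix $M$ and a positive vector $\sigma$, the Collatz–Wielandt inequality states that $\min_j(\sigma^\top M)_j/\sigma_j\le\rho(M)$. Apply it to the principal submatrix $\bar A_{UU}$, whose spectral radius is at most $\rho(\bar A)$. For some $j\in U$,

$$\sum_{i\in U}\sigma_i|A_{ij}|\le\frac{\sigma_j}{1-r}\le\frac{2\sigma_jA_{jj}}{1-r}.\qquad∎$$

### A.2 ISOLATING AND TESTING A SHOCK

Let $\kappa_i=\mathbb E\xi_i^4-3$. Cauchy–Schwarz gives $1\le\Pr(\xi_i\ne0)\,\mathbb E\xi_i^4$, so $1\le\kappa_i\le\bar\kappa$. With $K(v)=\operatorname{diag}(\kappa_iv_i^2)$, independence gives

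$$\mathbb E[(\xi v)^2\xi^\top\xi]=\|v\|^2I+2vv^\top+K(v). \tag{6}$$

**Definition A.1.** A matrix $R$ and a family of symmetric matrices $\widehat K(v)$ form an *$\varepsilon$-frame* if:

- $\operatorname{diag}(\sigma)AR=\Gamma O$, with $O$ orthogonal, $\Gamma$ symmetric and $\|\Gamma-I\|\le\varepsilon$;
- $\|O\widehat K(v)O^\top-K(Ov)\|\le\varepsilon$ for all unit $v$.

Our arguments are invariant under a rotation of coordinates, so we write them for $O=I$. A vector $f$ then represents the combination of shocks $\xi\Gamma f$. Shock $i$ is represented by $f_i=\Gamma^{-1}e_i$, and $Rf_i=(I-B)e_i/\sigma_i$.

**Lemma A.2 (Test).** *In an $\varepsilon$-frame with $\varepsilon\le\delta^2/64$, every unit vector that passes (3) is within $\delta$ of some $\pm e_i$. Every unit vector within $\delta'=\delta^2/(256\bar\kappa)$ of some $\pm e_i$ passes (3).*

*Proof.* If $u$ passes, then $\|K(u)-\lambda uu^\top\|\le\delta^2/8$. Let $K(u)_{ii}$ be the largest diagonal entry, which equals $\|K(u)\|$. Then

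$$\lambda-\delta^2/8\le K(u)_{ii}\le\lambda u_i^2+\delta^2/8 .$$

Thus $1-u_i^2\le\delta^2/2$, and $\min_\pm\|u\mp e_i\|^2=2(1-|u_i|)\le\delta^2$.

Conversely, if $u$ is within $\delta'$ of $\pm e_i$, then $\|\widehat K(u)-\kappa_iuu^\top\|\le\varepsilon+4\bar\kappa\delta'\le\delta^2/32$. Hence $|\lambda-\kappa_i|\le\delta^2/32$, and (3) follows. ∎

**Lemma A.3 (Isolation).** *Consider an $\varepsilon$-frame with $\varepsilon\le c\delta'\alpha^{10}$, and a unit $v$ with $|v_j|\ge\alpha$. Define $\Pi$ as in the algorithm. With probability at least $1/2$ over $g$, every orthonormal eigenbasis of $\widehat K(\Pi g/\|\Pi g\|)$ contains a vector within $\delta'$ of $\pm e_j$.*

*Proof.* We may assume $\varepsilon\le\lambda_0/2$. Let $q=(I-\Pi)e_j$, so that $q_j=\|q\|^2$. Then

$$\alpha^2\|q\|^4\le q^\top K(v)q\le2\lambda_0\|q\|^2 ,$$

which gives $\|q\|^2\le1/(16\bar\kappa)$. In particular, $\Pi$ has rank $n\ge1$. By Weyl's inequality, $K(v)$ has $n$ eigenvalues of size at least $\lambda_0/2$. It is positive semidefinite with trace at most $\bar\kappa$, so $n\le C/\alpha^2$.

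Put $y_i=\sqrt{\kappa_i}(\Pi g)_i$. For $i\ne j$, the centered Gaussian $y_j\pm y_i$ has standard deviation at least

$$\big|e_j^\top\Pi(\sqrt{\kappa_j}e_j\pm\sqrt{\kappa_i}e_i)\big|\ge1-\|q\|^2-\sqrt{\bar\kappa}\,\|q\|\ge\tfrac12 .$$

The same bound holds for $y_j$. Each of these variables therefore lies in $[-t,t]$ with probability at most $2t$.

Call $i\ne j$ *light* if $\Pi_{ii}\le c_1/n$, and *heavy* otherwise. Since $\operatorname{tr}\Pi=n$, there are at most $n^2/c_1$ heavy indices, and $\sum_{\rm light}\mathbb Ey_i^4\le3\bar\kappa^2c_1$. Choose $c_1$ small, and then $c_2$ small. By Markov's inequality and union bounds, each of the following fails with probability at most $1/10$:

- $|y_j|\ge1/20$;
- $|y_i|\le1/40$ for all light $i$;
- $|y_j\pm y_i|\ge c_2/n^2$ for all heavy $i$ and both signs;
- $\|\Pi g\|^2\le10n$.

Suppose all four hold, and put $v'=\Pi g/\|\Pi g\|$. The $j$th diagonal entry of $K(v')=\operatorname{diag}(y_i^2)/\|\Pi g\|^2$ differs from every other by at least $c/n^5$, hence by at least $\Delta=c'\alpha^{10}$ for a constant $c'$.

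The matrix $\widehat K(v')$ has an eigenvalue $\lambda$ within $\varepsilon$ of this entry. Any corresponding unit eigenvector $u$ satisfies $\|(K(v')-\lambda I)u\|\le\varepsilon$. So its part outside coordinate $j$ has norm at most $\varepsilon/(\Delta-\varepsilon)\le\delta'/2$. ∎

### A.3 ESTIMATES FROM ONE TRAJECTORY

The next lemma does not use absolute stability. It holds simultaneously for all vectors, so the algorithm may reuse the data.

**Lemma A.4.** *Let $\delta$ be a sufficiently small constant, let $\varepsilon\le\delta/2$, and let $T\ge Cd(k+1)\varepsilon^{-6}$. With probability at least $1-4^{-d}$:*

*(a) Step 1 of the algorithm produces an $\varepsilon$-frame.*

*(b) For every $i$ and every unit $u$ within $\delta$ of $\pm e_i$, program (4) has a unique solution $(f,w)$. The vector $f$ is a nonzero multiple of $f_i$, and $(Rf;w)$ is a multiple of column $i$ of the stacked matrix $(I-B;B_1;\dots;B_k)$.*

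*Proof.* Put $D=d(k+1)$ and $\zeta=c\varepsilon^3$. Let $\Xi$ have rows $\xi_t$. Let $Y$ be $X_{\rm lag}$ whitened by its population covariance, which is nonsingular because the innovations are. The rows $g_t$ of $G=(\Xi,Y)$ have identity covariance.

**Concentration.** We use the following result [Rudelson and Vershynin, 2013, Theorem 2.1]. If a vector $\nu$ has independent centered entries of variance one and sub-Gaussian norm at most $\psi$, then

$$\Pr\big(\big|\|M\nu\|-\|M\|_F\big|>t\big)\le2\exp(-ct^2/\|M\|^2).$$

It extends to infinite sequences $\nu$ by taking limits. For unit $h$ and $E\subseteq[T]$, the vector $(g_th)_{t\in E}$ has the form $M\nu$. Here $\|M\|_F^2=|E|$, and $\|M\|^2\le\mu$ by (2).

Take union bounds over a $1/4$-net of size $9^D$ and over the at most $(e/\beta)^{\beta T}$ sets with $|E|\le\beta T$. For any fixed $\beta\in[D/T,1]$, this gives

$$\|G^\top G/T-I\|\le\zeta,\qquad \max_{|E|\le\beta T}\|G_E\|^2\le C\beta\log(e/\beta)\,T, \tag{7}$$

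where $G_E$ consists of the rows in $E$. We use the second bound for $\beta=\zeta$, and for a constant $\beta_0$ that makes its right side at most $T/4$. With suitable constants, each of the boundedly many events in this proof fails with probability at most $100^{-D}$.

**Part (a).** We have $\mathcal PX=\mathcal P\Xi\operatorname{diag}(\sigma)A$ and $Z^\top Z=TI$. Hence $\operatorname{diag}(\sigma)AR=\Gamma O$ with $\Gamma=(\Xi^\top\mathcal P\Xi/T)^{-1/2}$. By (7),

$$\|\Xi-\mathcal P\Xi\|=\|(Y^\top Y)^{-1/2}Y^\top\Xi\|\le2\zeta\sqrt T .$$

Taking $O=I$, we obtain $\|\Gamma-I\|\le C\zeta$ and $\|Z-\Xi\|\le C\zeta\sqrt T$.

Let $\omega(y)=\min(y^2,b)$. Since $0\le y^2-\omega(y)\le y^4/b$, replacing $(\xi v)^2$ by $\omega(\xi v)$ changes (6) by at most $C/b\le\varepsilon/4$ in norm, for unit $v$.

For unit $v_0,h$, the variable $\omega(\xi v_0)(\xi h)^2$ has subexponential norm at most $Cb$. By Bernstein's inequality, its sample mean deviates by $\varepsilon/8$ with probability at most $2\exp(-cT\varepsilon^2/b^2)$. A union bound over nets shows that

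$$\frac1T\sum_t\omega(\xi_tv_0)\,\xi_t^\top\xi_t \tag{8}$$

is within $\varepsilon/4$ of its mean for all $v_0$ in a $\zeta$-net of the unit sphere.

Given a unit $v$, choose a net point $v_0$ within $\zeta$. Then $\|Zv-\Xi v_0\|\le C\zeta\sqrt T$, so $|z_tv-\xi_tv_0|\le C\sqrt\zeta$ outside a set of at most $\zeta T$ rows. The function $\omega$ is bounded by $b$ and is $2\sqrt b$-Lipschitz. We pass from $T^{-1}\sum_t\omega(z_tv)z_t^\top z_t$ to (8) in three steps:

- Replacing $z_t^\top z_t$ by $\xi_t^\top\xi_t$ costs at most $Cb\zeta$.
- Replacing the weights on the regular rows costs at most $C\sqrt{b\zeta}$.
- Replacing the weights on the exceptional rows costs at most $Cb\zeta\log(e/\zeta)$, by (7).

The right side of (6) changes by at most $C\zeta$ between $v$ and $v_0$. For small enough $c$ in $\zeta=c\varepsilon^3$, these errors total at most $\varepsilon/2$. This proves (a).

**Part (b).** For unit $h$, (7) gives $T/2\le\|Gh\|^2\le2T$. At most $\beta_0T$ entries of $Gh$ exceed $\sqrt{2/\beta_0}$ in absolute value, and they contribute at most $T/4$ to $\|Gh\|^2$. The remaining entries give $\|Gh\|_1\ge6\gamma_0T$, where $\gamma_0=\sqrt{\beta_0/2}/24$.

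Fix $i$ and a unit $h$ with $h_i=0$. Let $\chi_t=1$ if $\xi_{t,i}=0$, and $\chi_t=-1$ otherwise, so $\mathbb E\chi_t\ge1/2$. The past and the other shocks at time $t$ determine $g_th$, and $\chi_t$ is independent of them. Applying Hoeffding's lemma successively gives

$$\mathbb E\exp\Big(-\theta\sum_t(\chi_t-\mathbb E\chi_t)|g_th|-\frac{\theta^2}{2}\|Gh\|^2\Big)\le1 .$$

Take $\theta=\gamma_0/2$. The probability that (7) holds while $\sum_t\chi_t|g_th|<2\gamma_0T$ is then at most $e^{-\gamma_0^2T/4}$. Under (7), this sum is $2T$-Lipschitz in $h$. A union bound over $i$ and a $\gamma_0/2$-net therefore yields

$$\sum_t\chi_t|g_th|\ge\gamma_0T\|h\|\qquad\text{for all $i$ and all $h$ with }h_i=0. \tag{9}$$

By symmetry, suppose $\|u-e_i\|\le\delta$. An invertible change of variables writes the residual in (4) as $\Xi\Gamma f+Yw'=G(ae_i+h)$, with $a\in\mathbb R$ and $h_i=0$. Let $u'=\Gamma^{-1}u$, padded with zeros, so that $\|u'-e_i\|\le2\delta$. The constraint reads $u'^\top(ae_i+h)=1$, and hence $au'_i\ge1-2\delta\|h\|$.

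We have $\|\Xi e_i\|_1\le2T$ and $u_i'\ge1/2$. The triangle inequality and (9) give

$$\|G(ae_i+h)\|_1\ge|a|\,\|\Xi e_i\|_1+\gamma_0T\|h\|\ge\frac{\|\Xi e_i\|_1}{u'_i}+(\gamma_0-8\delta)T\|h\| .$$

For $\delta\le\gamma_0/10$, the unique minimizer is $h=0$, $a=1/u'_i$. Its residual is a multiple of the $i$th shock sequence. Since $(X,X_{\rm lag})$ has full column rank by (7), its coefficients are the same multiple of those in the $i$th equation of (1). ∎

### A.4 EXACT RECOVERY

*Proof of Theorem 3.3(a).* Work on the event of Lemma A.4. By Lemmas A.2 and A.4, the list $\mathcal F$ always consists of multiples of $f_i$ for $i$ in some set $J$.

Suppose $U=[d]\setminus J$ is nonempty. Take $j\in U$ from Lemma 3.2, and put $a=\operatorname{diag}(\sigma)Ae_j=\Gamma R^{-1}e_j$. The projection $\bar v$ of $R^{-1}e_j$ is the shortest vector in

$$R^{-1}e_j+\operatorname{span}\mathcal F=\Gamma^{-1}(a+\mathbb R^J).$$

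Consequently $(\Gamma\bar v)_j=a_j$, and

$$\|\bar v\|\le\frac{\|a_U\|}{1-\varepsilon}\le\frac{a_j}{2\alpha(1-\varepsilon)}.$$

The normalized vector therefore satisfies

$$v_j\ge2\alpha(1-\varepsilon)-\varepsilon\ge3\alpha/2 . \tag{10}$$

By Lemmas A.3 and A.2, the round finds $f_j$ except with probability $2^{-3d}$. So all $d$ equations are found with probability at least $1-4^{-d}-d2^{-3d}\ge1-2^{-d}$.

It remains to check Step 3. Rescaling columns multiplies all assignment products by the same factor. For $I-B$, the correct assignment has product one. Any other permutation has absolute product zero, or the product of the gains of its nontrivial cycles, which is below one. Thus Step 3 returns the true matrices. ∎

*Proof of Corollary 3.4.* Answer yes if the algorithm returns a matrix $B'$ with $\rho(|B'|)\le r$. If such an equivalent matrix exists, it gives a representation of the data with the same $\psi$ and $\mu$, and Theorem 3.3(a) applies to it. Otherwise, on the event of Lemma A.4, the algorithm either fails or returns a matrix equivalent to $B$. In both cases the answer is no. ∎

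*Proof of Theorem 3.1(a).* For sufficiency, apply Lemma A.4 with the constant $\varepsilon=\delta^2/64$. Test every point of a $\delta'$-net of the sphere, and round those that pass. This produces exactly the $d$ equations. Step 3 needs only contractive cycles.

For necessity, let all edges point into node $d$, with weight vector uniform in the unit ball of $\mathbb R^{d-1}$. These models lie in $\mathcal C_d(0)$. Even if the shocks are revealed, $T<d-1$ samples impose fewer than $d-1$ linear constraints on the weights. Their conditional law is almost surely atomless, so exact recovery has probability zero. ∎

### A.5 IMPLEMENTATION WITH QUERIES

*Proof of Theorem 3.3(b).* Use tolerance $\tau=c\varepsilon^2/(d\log(d/\varepsilon))$, which respects the stated precision. After clipping at a logarithmic multiple of its subexponential norm, a variable of norm $O(1/\varepsilon)$ has its mean estimated within $c\varepsilon/d$ by one query. We replace Step 1 and program (4) by such estimates.

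**Whitening.** We precondition recursively, as in Kamath et al. [2019]. Start with $R=\Lambda^{-1/2}I$, and put $z=xR$. Suppose $\lambda I\preceq\operatorname{Cov}(z)\preceq I$. The coordinates of $z$ are then sub-Gaussian with constant norm. Entrywise queries give a symmetric $\widehat\Sigma$ within $\zeta=c\varepsilon$ of $\operatorname{Cov}(z)$, so

$$\operatorname{Cov}(z)\preceq\widehat\Sigma+\zeta I\preceq(1+2\zeta/\lambda)\operatorname{Cov}(z).$$

Replace $R$ by $R(\widehat\Sigma+\zeta I)^{-1/2}$. This preserves the upper bound $I$ and replaces $1/\lambda$ by $1+2\zeta/\lambda$. After $O(\log(\Lambda/\zeta))$ repetitions, $\lambda\ge1-3\zeta$. The polar decomposition then gives $\|\Gamma-I\|\le3\zeta$.

Define $\widehat K(v)$ from entrywise estimates of $\mathbb E[\omega(zv)z^\top z]$. By (6) and the truncation bound in Lemma A.4, this gives an $\varepsilon$-frame.

**Rounding.** Suppose $\Gamma f=ae_i+h$, with $h_i=0$ and $\|h\|\le\theta$. For an accepted $f=u$, this holds with $\theta=2\delta$. Let $y=zf$, and let $\bar y$ be $y$ clipped to $[-b_0\theta,b_0\theta]$, where $b_0$ is a large constant. Estimate $\mathbb E[z^\top\bar y]$ within $\varepsilon b_0\theta$ in norm, and subtract the estimate from $f$ to obtain $f'$.

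We have $\mathbb E[\xi^\top y]=\Gamma f$ and $\|\mathbb E[\xi^\top\bar y]\|\le b_0\theta$. Writing $\varphi(y)=y-\bar y$, it follows that

$$\big\|\Gamma f'-\mathbb E[\xi^\top\varphi(y)]\big\|\le C\varepsilon b_0\theta .$$

Take a unit $w\perp e_i$. Since $\varphi$ is 1-Lipschitz and $\xi w$ is centered and independent of $\xi_i$,

$$\big|\mathbb E[(\xi w)\varphi(y)\mid\xi_i]\big|=\big|\mathbb E[(\xi w)(\varphi(a\xi_i+\xi h)-\varphi(a\xi_i))\mid\xi_i]\big|\le\theta .$$

We use this bound on the event $\xi_i\ne0$, which has probability at most $1/4$. On $\xi_i=0$, the inequality $|\varphi(y)|\le y^2/(b_0\theta)$ gives the bound $C\theta/b_0$ instead. Thus the part of $\Gamma f'$ outside coordinate $i$ has norm at most

$$(1/4+C/b_0+C\varepsilon b_0)\,\theta\le\theta/2 .$$

Halve $\theta$ and repeat. Each step moves $\Gamma f$ by at most $2b_0\theta$, so for small $\delta$ we always have $|a|\in[1/2,2]$. Any accuracy $\theta$ is reached in $O(\log(1/\theta))$ steps.

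**Accuracy required.** Let $V=(I-B)\operatorname{diag}(\sigma)^{-1}$. Since $VV^\top=\operatorname{Cov}(x)^{-1}$, we have $\|V\|\le\sqrt\Lambda$. Together with $A_{jj}>1/2$, this gives $\Lambda^{-1/2}\le\sigma_j\le2\sqrt\Lambda$.

Copies of the same shock are nearly parallel and different shocks are nearly orthogonal, so duplicates can be discarded. The projector onto $\operatorname{span}\mathcal F$ is within $C\sqrt d\,\theta$ of its exact value. In (10), the original vector has length at most $2\sqrt\Lambda$, and its projection has length at least $\Lambda^{-1/2}/4$. So $v$ changes by at most $C\Lambda\sqrt d\,\theta$, and $v_j\ge\alpha$ still holds for small $\theta$.

Finally, $Rf=V(ae_i+h)$. All cycle gains are at most $r$. Without the errors $h$, the correct assignment product therefore exceeds every other by at least $(1-r)(4\sqrt\Lambda)^{-d}$. The errors change each product by at most $d\theta(3\sqrt\Lambda)^d$, and each normalized entry by at most $C\Lambda^2\theta$. A polynomial value of $\log(1/\theta)$ meets all these requirements. ∎

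### A.6 THE HARD DIGRAPHS

*Proof of Lemma 3.5.* Fix a $2^{-m}$-net of $SO(m)$ in operator norm. By a volume bound, it can be chosen of size at most $(1+2^{m+1})^{m^2}\le2^{2m^3}$. Let $\widetilde Q$ be the first net point within $2^{-m}$ of $Q$.

**Construction.** In a suitable orthonormal basis, $\widetilde Q$ is a direct sum of planar rotations. Each is the square of a rotation by some $\vartheta\in[-\pi/2,\pi/2]$, and

$$\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{pmatrix}=\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sin\vartheta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix}.$$

Hence $\widetilde Q=\prod_{i=1}^6(I+N_i)$, with $N_i^2=0$ and $\|N_i\|\le1$. Fix one such factorization for each net point. Put $\phi(z)=L^{-1}\sum_{t=L+1}^{2L}z^t$, and define $M_1,\dots,M_H$ by

$$P(z):=\prod_{i=1}^6\big(I+\phi(z)N_i\big)+z^{H+1}(Q-\widetilde Q)=I+\sum_{h=1}^Hz^{h+1}M_h .$$

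Then $P(1)=Q$. The product has degree at most $H$, so $M_H=Q-\widetilde Q$, and $M_1,\dots,M_{H-1}$ depend only on $\widetilde Q$. Also $M_h=0$ for $h<L$.

Every positive power of $\phi$ has nonnegative coefficients that are at most $1/L$ and sum to one. The product expands into $I$ and 63 further terms. Therefore $\|M_h\|\le63/L$ for all $h\ge1$, and $\sum_{h=1}^{H-1}\|M_h\|\le63$.

**Cycles.** There are no self-loops, and all weights have absolute value at most one. Every cycle uses an edge into layer $0$, so its gain is at most $63/L$.

**Stability.** If $yB=\lambda y$ with $y\neq0$ and $\lambda\ne0$, then $y_h=\lambda^{-h}y_0$ and $y_0P(1/\lambda)=0$. For $|z|\le m$, the product in $P(z)$ has inverse $\prod_{i=6}^1(I-\phi(z)N_i)$, of norm at most $64m^{12L}$. The remaining term of $P(z)$ has norm at most $m^{12L+1}2^{-m}$. The product of these two bounds is below one for large $m$, so $P(z)$ is invertible. Hence $\rho(B)\le1/m$.

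**Absolute radius.** Suppose $\lambda=\rho(|B|)\ge1$. It is an eigenvalue of $|B|$, so the same computation shows that $I-\sum_h\lambda^{-h-1}|M_h|$ is singular. Using $\big\||M|\big\|\le\sqrt m\,\|M\|$, we get $1\le64\sqrt m\,\lambda^{-L}$. Thus $\lambda\le(64\sqrt m)^{1/L}\le1+(\log m)/L$ for large $m$. ∎

**The observations.** The vector $x$ is a fixed invertible linear image of $(y_H,n)$. Substitute $y_h=y_H-\eta\sum_{l>h}n_l$ into (5), and write $M_0=I$. This gives

$$y_H=(s+u)Q^\top,\qquad u=\eta\sum_{l=1}^Hn_l\sum_{h=0}^{l-1}M_h . \tag{11}$$

The shift $u$ depends only on $n$ and $\widetilde Q$, and $\mathbb E\|u\|\le64\eta H\sqrt m$.

By (11), $\|\operatorname{Cov}(x)\|$ is polynomial in $m$. Also $\|\operatorname{Cov}(x)^{-1}\|\le\|I-B\|^2/(p\eta^2)\le2^{7m^3}$ for large $m$. Since $d\ge12m$, the covariance bounds of $\mathcal C_d(r)$ hold.

### A.7 THE QUERY LOWER BOUND

In this subsection $Q$ is uniform on $SO(m)$, and $\|\cdot\|_{L^q}$ refers to this measure. Constants may depend on $p$ and on fixed exponents, but never on $m$ or on the query.

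**Lemma A.5.** *Fix $a,a'>0$. For measurable $f:\mathbb R^m\to[-1,1]$, let $F(Q)=\mathbb E_sf(sQ^\top)$. Then*

$$\Pr\big(|F-\mathbb EF|>m^{-3/2+a}\big)\le Cm^{-a'}.$$

*Proof.* The event $s=0$ contributes a constant to $F$, so we condition on $s\ne0$. Write $\theta=s/\|s\|$, and let $\theta'$ be a conditionally independent copy given $\|s\|$. The conditional law of $\theta$ is invariant under signed permutations. We have $\|s\|^2\ge pm/2$ except with probability $e^{-cm}$. Hence, for every fixed even $\ell$,

$$\mathbb E\|\theta\|_4^{2\ell}\le Cm^{-\ell/2}. \tag{12}$$

**Harmonic expansion.** Expand $f$ in spherical harmonics on each sphere about the origin. Let $F_k$ be the contribution of degree $k$ to $F$, so that $F_0=\mathbb EF$. Let $G_k$ be the Gegenbauer polynomial of the sphere in $\mathbb R^m$, normalized by $G_k(1)=1$. For harmonics $g,g'$ of degrees $k,k'$, Schur orthogonality gives

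$$\mathbb E_Q\,g(\theta Q^\top)g'(\theta'Q^\top)=\mathbf 1_{k=k'}\,G_k(\langle\theta,\theta'\rangle)\,\langle g,g'\rangle .$$

Put $t=\langle\theta,\theta'\rangle$ and $\lambda_k=\mathbb E[G_k(t)\mid\|s\|]\ge0$. On each sphere, $f$ has mean square at most one. Jensen's inequality over $\|s\|$ gives

$$\|F_k\|_{L^2}^2\le\mathbb E\lambda_k,\qquad\Big\|F-\sum_{k<\ell}F_k\Big\|_{L^2}^2\le\mathbb E\sup_{k\ge\ell}\lambda_k . \tag{13}$$

**Low degrees.** By symmetry, $\lambda_k=0$ for odd $k$. Also $\mathbb E[t^2\mid\|s\|]=1/m$, so $\lambda_2=0$. With $\nu=\mathbb E[\|\theta\|_4^4\mid\|s\|]$, symmetry gives

$$\mathbb E[t^4\mid\|s\|]=\frac{\nu^2}{m}+\frac{3(1-\nu)^2}{m(m-1)} .$$

Since $(m^2-1)G_4(t)=(m+2)(m+4)t^4-6(m+2)t^2+3$, we obtain

$$\lambda_4=\frac{(m+2)(m+4)}{m^2-1}\Big(\mathbb E[t^4\mid\|s\|]-\frac{3}{m(m+2)}\Big)\le C\Big(\frac{\nu^2}{m}+\frac1{m^3}\Big).$$

By (12) with $\ell=4$, we have $\mathbb E\lambda_4\le Cm^{-3}$.

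**High degrees.** Laplace's formula states that $G_k(t)=\mathbb E_U(t+\mathrm i\sqrt{1-t^2}\,U)^k$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. The base has modulus at most one. So for even $\ell$ and all $k\ge\ell$,

$$|G_k(t)|\le\mathbb E_U(t^2+U^2)^{\ell/2}\le C(t^\ell+m^{-\ell/2}).$$

Khintchine's inequality for the independent signs, followed by Cauchy–Schwarz, gives

$$\mathbb Et^\ell\le C\,\mathbb E\Big(\sum_i\theta_i^2\theta_i'^2\Big)^{\ell/2}\le C\,\mathbb E\|\theta\|_4^{2\ell}.$$

By (12), $\mathbb E\sup_{k\ge\ell}\lambda_k\le Cm^{-\ell/2}$. The case $\ell=6$, together with the low degrees, shows that $\|F_k\|_{L^2}\le Cm^{-3/2}$ for every $k\ge1$.

**Concentration.** We use the Bakry–Émery hypercontractivity theorem [Bakry et al., 2014, Chapter 5]. On a compact connected manifold with Ricci curvature at least $\varkappa>0$, the heat operator $e^{t\Delta}$ is a contraction from $L^2$ to $L^q$ whenever $1\le q-1\le e^{2\varkappa t}$.

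With the Frobenius metric, $SO(m)$ has $\varkappa=(m-2)/4$, and $\Delta F_k=-\tfrac12k(k+m-2)F_k$. Therefore $\|F_k\|_{L^q}\le(q-1)^{2k}\|F_k\|_{L^2}$ for $k\le m-2$. Apply Markov's inequality to $\sum_{1\le k<\ell}F_k$ in $L^q$, and to the remainder in (13) in $L^2$. This yields

$$\Pr\big(|F-\mathbb EF|>m^{-3/2+a}\big)\le Cm^{-aq}+Cm^{3-\ell/2}.$$

Choose the constants $q$ and $\ell$ large enough. ∎

**Lemma A.6.** *Let $g$ be standard Gaussian on a subspace of $\mathbb R^m$ of dimension at least six. For every $u\in\mathbb R^m$ and every measurable $f$ with $|f|\le1$,*

$$\big\|\mathbb E_gf((g+u)Q^\top)-\mathbb E_gf(gQ^\top)\big\|_{L^2}^2\le C\|u\| .$$

*Proof.* We may assume $\|u\|\le1$. Expanding the square gives an alternating sum of the four terms

$$\mathbb E\,f((g+u_1)Q^\top)\,f((g'+u_2)Q^\top),\qquad u_1,u_2\in\{0,u\},$$

where $g'$ is an independent copy of $g$. After averaging over $Q$, the integrand is one fixed function, bounded by one, of the $2\times2$ Gram matrix of $g+u_1$ and $g'+u_2$. It suffices to compare the laws of these Gram matrices in total variation.

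Removing the components of $u_1,u_2$ inside the subspace costs $O(\|u\|)$, since it shifts nondegenerate Gaussians. The Gram matrix is then a Wishart matrix with at least six degrees of freedom, plus a constant matrix with entries at most $\|u\|^2$.

With six degrees of freedom, the Wishart density is proportional to $(\det W)^{3/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone and vanishes elsewhere. It is continuously differentiable on $\mathbb R^3$ with integrable gradient, so the translation costs $O(\|u\|^2)$. Further degrees of freedom add an independent summand, which cannot increase total variation. ∎

*Proof of Theorem 3.6.* Write a query as $f(y_H,n)$, including any isolated nodes in $n$. Define

$$F(Q)=\mathbb E_{s,n}f(sQ^\top,n).$$

Lemma A.5 applies to $F$ through the function $y\mapsto\mathbb E_nf(y,n)$.

Let $\Omega$ be the support of $s$. For each net point $\widetilde Q$, define a function on all of $SO(m)$ by

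$$D_{\widetilde Q}(Q)=\mathbb E_{s,n}\,\mathbf 1_{|\Omega|\ge6}\Big[f\big((s+u(n,\widetilde Q))Q^\top,n\big)-f(sQ^\top,n)\Big].$$

Condition on $n$ and $\Omega$, and apply Lemma A.6 and Jensen's inequality. This gives $\|D_{\widetilde Q}\|_{L^2}^2\le C\eta H\sqrt m$. Summing over the net,

$$\Pr\Big(\max_{\widetilde Q}|D_{\widetilde Q}(Q)|>2^{-m}\Big)\le2^{2m^3}\cdot4^m\cdot C\eta H\sqrt m\le2^{-m}$$

for large $m$. By (11), the true value of the query differs from $F(Q)$ by at most $\max_{\widetilde Q}|D_{\widetilde Q}(Q)|+2\Pr(|\Omega|<6)$. The last term is exponentially small in $m$.

Now use Lemma A.5 with $a=\gamma/4$. For any fixed query, the number $\mathbb EF$ is a valid answer at tolerance $m^{-3/2+\gamma/2}$, except with probability $O(m^{-a'})$ for every fixed $a'$. This number does not depend on $Q$. Let the oracle return it whenever it is valid, and return the true value otherwise.

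Fix the algorithm's random seed and run it on the answers $\mathbb EF$. This produces a polynomial list of queries and an output $w$, none of which depends on $Q$. By a union bound, the real run coincides with this one with probability $1-o(1)$.

Write $xw=y_Hw_0+nw_1$, where $w_0,w_1$ do not depend on $Q$. By (11), $xw$ equals $sQ^\top w_0$ plus a term independent of $s$. If $w_0=0$, it is uncorrelated with $s$. Otherwise, its absolute correlation with $s_i$ is at most $|(Q^\top w_0)_i|/\|w_0\|$. The vector $Q^\top w_0/\|w_0\|$ is uniform on the sphere, so some coordinate reaches $\gamma$ in absolute value with probability at most $2me^{-m\gamma^2/2}=o(1)$. Averaging over the seed completes the proof. ∎
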